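# Nash normality in games with a unique correlated equilibrium: a proof from Farkas' lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandroni and Smorodinsky (2004) showed that if a finite stage game has a unique correlated equilibrium, then the play of a belief-based equilibrium is almost surely Nash-normal. We give a short proof whose only outside ingredient is Farkas' lemma. It uses no fixed point theorem, no convergent subsequences and no reduction of the game. For the same games, it also bounds the distance between empirical frequencies and the equilibrium by a constant times the calibration error.

*JEL classification:* C72; D83

*Keywords:* Calibration; Correlated equilibrium; Nash normality; Linear duality

## 1. Introduction

Suppose that a finite game is played repeatedly, and fix a set $M$ of rules for selecting periods. In an $M$-belief-based equilibrium ($M$-BBE), each player responds optimally to a forecast of the next period, and the forecasts pass the calibration tests generated by $M$. The main theorem of Sandroni and Smorodinsky (2004, Proposition 3), henceforth SS, concerns stage games with a unique correlated equilibrium $\mu$. It combines two assertions:

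(a) in an $M$-BBE, almost surely, the frequencies of play converge to $\mu$ along every rule in $M$ that selects infinitely many periods; and

(b) $\mu$ is a Nash equilibrium.

We derive both from one observation: *a function with mean zero under $\mu$ lies below a nonnegative combination of the deviation gains that have mean zero under $\mu$.* Applied to the centered indicator of an action profile, this gives (a). Applied to minus the sum of those gains, it gives a Markov chain for each player, and the product of their stationary distributions is $\mu$. This is (b).

### 1.1. Calibration and correlated equilibrium

For (a), SS extend an argument of Foster and Vohra (1997). They pass to a convergent subsequence, condition its limit on each action, and locate the conditional distribution in a best-response region. Compactness then gives convergence. A shorter and now standard route bounds regret by calibration error (see, for example, Haghtalab et al., 2023, Appendix B) and again ends with compactness. We use that regret bound, but replace the limit argument with a pointwise inequality. The resulting estimate is an instance of Hoffman's (1952) error bound, which we do not need to quote.

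### 1.2. Correlated equilibrium and Nash equilibrium

For (b), SS rely on the existence of Nash equilibria (Nash, 1951), and hence on a fixed point theorem. This is the deepest ingredient of their proof. The step cannot be omitted: when $M$ contains only the rule that never checks, the theorem says exactly that the game has a Nash equilibrium.

The closest earlier work is Viossat (2010), who proves (b) by linear duality. His proof uses Myerson's (1997) dual reduction. One constructs a reduced game from the minimal absorbing sets of certain Markov chains, shows that its equilibria lift to the original game, and iterates until the game is elementary. Viossat also shows that, under uniqueness, one full dual reduction already leaves a single profile.

We borrow from this literature. Products of stationary distributions appear in the existence proofs of Hart and Schmeidler (1989) and Nau and McCardle (1990). The weights in (5) below form, up to normalization, one of Myerson's full dual vectors, and inequality (6) is his. The convexity step that follows is a standard device for Markov chains. Our shortcut is to check only the constraints that bind at $\mu$. This removes the reduced game, the classification of states, the lifting theorem and the iteration, and it lets one lemma serve for both (a) and (b).

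The simplification therefore concerns the proof as a whole, counting the results on which it rests. A reader who takes Nash's theorem for granted may skip the proof of Proposition 2. What remains is about as long as the standard regret argument, and gives a finite-horizon bound.

Section 2 illustrates the method. Sections 3 and 4 fix the model and definitions, and Section 5 states the results. The proofs are in Appendix A.

## 2. Examples

**Example 1.** Consider the zero-sum game

| | $A$ | $B$ |
|---|---|---|
| $A$ | $(2,-2)$ | $(0,0)$ |
| $B$ | $(0,0)$ | $(1,-1)$ |

Let $g_{ixy}$ be player $i$'s gain from switching to $y$ at profiles where he plays $x$, and zero at other profiles. Listing profiles in the order $AA,AB,BB,BA$,

$$g_{1AB}=(-2,1,0,0),\quad g_{2BA}=(0,-2,1,0),\quad g_{1BA}=(0,0,-1,2),\quad g_{2AB}=(2,0,0,-1).$$

The unique correlated equilibrium is $(1,2,4,2)/9$. At every profile,

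$$\mathbf 1_{AA}-\tfrac19=\tfrac1{18}\,(g_{2BA}+3g_{1BA}+8g_{2AB}).$$

Average this identity over the checked periods. Calibrated best responses make the average gains asymptotically nonpositive, so the long-run frequency of $AA$ is at most $1/9$. Analogous bounds for the other profiles force convergence.

**Example 2.** In the same game,

$$2g_{1AB}+g_{1BA}+2g_{2AB}+g_{2BA}=0.$$

Read the coefficients as transition rates. Each player moves from $A$ to $B$ at rate 2, and back at rate 1. The stationary distribution is $(1/3,2/3)$, which is the player's Nash equilibrium strategy.

## 3. The basic model

### 3.1. The stage game

The game $G$ has finitely many players. Player $i$ has a finite action set $S_i$ and a payoff function $u_i$ on $S=\prod_j S_j$. For real functions $f,v$ on a finite set, write $f\cdot v=\sum_z f(z)v(z)$. For $x,y\in S_i$, define the *deviation gain*

$$g_{ixy}(a)=\mathbf 1\{a_i=x\}\,\bigl[u_i(y,a_{-i})-u_i(a)\bigr],\qquad a\in S.$$

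We abbreviate a triple $(i,x,y)$ by $k$. A distribution $\mu\in\Delta(S)$ is a *correlated equilibrium* if $g_k\cdot\mu\le0$ for all $k$. It is a *Nash equilibrium* if it is also a product distribution.

### 3.2. The repeated game

A play path is a sequence $s=(s_1,s_2,\dots)$ in $S$, and $s^t=(s_1,\dots,s_t)$ is its history after $t$ periods. Strategies $\sigma_i$ map histories into $\Delta(S_i)$ and induce a law $\lambda_\sigma$ on paths.

A belief $b_i$ maps histories into $\Delta(S)$, with marginal $\sigma_i$ on $S_i$. Its marginal on $S_{-i}$ is player $i$'s *forecast*. Let $b_i^x(s^t)\in\Delta(S)$ be the product of this forecast and the point mass at $x\in S_i$. Action $x$ is a *best response* at $s^t$ if it maximizes expected payoff against the forecast, that is, if

$$g_{ixy}\cdot b_i^x(s^t)\le0\qquad\text{for all }y\in S_i.\tag{1}$$

A strategy is a *myopic best response* if it gives positive probability only to such actions.¹

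> ¹ This is the meaning used in the introduction and proofs of SS. The optimality formula in their Section 3.2 must be read with a player's own action independent of the opponents' actions. Otherwise the theorem fails. In Example 1, player 1 could hold a belief uniform on the diagonal, and player 2 one uniform off the diagonal. Both would mix uniformly and forecast correctly.

## 4. Nash normality and belief-based equilibrium

A *checking rule* $C$ maps histories into $\{0,1\}$. Fix a path $s$, and let $I_{t+1}$ be the point mass at $s_{t+1}$. The number of checks and, when that number is positive, the empirical distribution of checked play are

$$m_T=\sum_{t=0}^T C(s^t),\qquad \eta_T=\frac1{m_T}\sum_{t=0}^T C(s^t)\,I_{t+1}.$$

**Definition 1.** Let $M$ be a set of checking rules. A path is *$M$-Nash-normal* if there is a Nash equilibrium $\mu$ such that $\eta_T\to\mu$ for every $C\in M$ with $m_T\to\infty$.

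Players run a separate test for each of their own actions. Put $c_t^{ix}=C(s^t)\,\mathbf 1\{(s_{t+1})_i=x\}$ and

$$m_T^{ix}=\sum_{t=0}^T c_t^{ix},\qquad D_T^{ix}=\sum_{t=0}^T c_t^{ix}\,\bigl[I_{t+1}-b_i^x(s^t)\bigr].$$

**Definition 2.** The beliefs *calibrate* $C$ on $s$ if, for every $i$ and $x\in S_i$, either $m_T^{ix}$ is bounded or $D_T^{ix}/m_T^{ix}\to0$.

**Definition 3.** A profile $(b_i,\sigma_i)_i$ is an *$M$-BBE* if each $\sigma_i$ is a myopic best response to $b_i$ and, on $\lambda_\sigma$-almost every path, the beliefs calibrate all rules in $M$.

We measure the *calibration error* by $\varepsilon_T=\max_{i,x}\|D_T^{ix}\|_1/m_T$.

## 5. From calibration to Nash normality

Both parts of the argument rest on the following lemma.

**Lemma.** *Let $G$ have a unique correlated equilibrium $\mu$, and let $J=\{k: g_k\cdot\mu=0\}$.*

*(i) The only $\eta\in\Delta(S)$ with $g_k\cdot\eta\le0$ for all $k\in J$ is $\mu$.*

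*(ii) If $f\cdot\mu=0$, then $f\le\sum_{k\in J}\alpha_kg_k$ pointwise on $S$ for some numbers $\alpha_k\ge0$.*

**Proposition 1.** *Let $G$ have a unique correlated equilibrium $\mu$. There is a constant $K$, depending only on $G$, with the following property. For any beliefs, any path on which all realized actions are best responses, and any checking rule,*

$$\max_{a\in S}|\eta_T(a)-\mu(a)|\le K\varepsilon_T\qquad\text{whenever }m_T>0.$$

**Proposition 2.** *If $G$ has a unique correlated equilibrium, then it is a Nash equilibrium.*

Together these give the theorem of SS, with no restriction on the number of players, the support of $\mu$, or the set $M$.

**Proposition 3** (Sandroni and Smorodinsky, 2004). *Suppose that $G$ has a unique correlated equilibrium. In every $M$-BBE, $\lambda_\sigma$-almost every path is $M$-Nash-normal.*

**Proofs.** See Appendix A.

Taking $M$ to be the Markovian rules, each of which checks after a prescribed finite block of outcomes, gives the corollary of SS on Nash-normal play.

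**Remark.** Inequality (3) below does not use uniqueness. In any finite game, it shows that if realized actions are best responses and the beliefs calibrate a rule that checks infinitely often, then every limit point of $\eta_T$ is a correlated equilibrium. This is Proposition 2 of SS.

## Appendix A

Farkas' lemma says that a homogeneous linear inequality implied by finitely many others is a nonnegative combination of them (Schrijver, 1986, Section 7.3). Including the inequalities $-v(z)\le0$ among the premises gives the form we use.

> **Farkas' lemma.** Let $f,f_1,\dots,f_r$ be real functions on a nonempty finite set $X$. Suppose that every $v\in\Delta(X)$ with $f_1\cdot v\le0,\dots,f_r\cdot v\le0$ satisfies $f\cdot v\le0$ (as is the case if there is no such $v$). Then $f\le\sum_l\alpha_lf_l$ pointwise for some $\alpha_l\ge0$.

**Proof of the Lemma.** Take $\eta$ as in (i). The constraints outside $J$ are slack at $\mu$, so $(1-\delta)\mu+\delta\eta$ is a correlated equilibrium for small $\delta>0$. By uniqueness, $\eta=\mu$. Part (ii) follows from (i) and Farkas' lemma. □

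**Proof of Proposition 1.** Let $k=(i,x,y)$. The function $g_k$ vanishes unless player $i$ plays $x$, and (1) holds in the periods when he does. Hence

$$m_T\,(g_k\cdot\eta_T)=\sum_{t=0}^T c_t^{ix}\,g_k\cdot I_{t+1}\le\sum_{t=0}^T c_t^{ix}\,g_k\cdot\bigl[I_{t+1}-b_i^x(s^t)\bigr]=g_k\cdot D_T^{ix},\tag{2}$$

and so

$$g_k\cdot\eta_T\le\|g_k\|_\infty\,\varepsilon_T.\tag{3}$$

Apply part (ii) of the Lemma to $f=\pm(\mathbf 1_a-\mu(a))$ and average under $\eta_T$:

$$\pm\bigl(\eta_T(a)-\mu(a)\bigr)\le\sum_{k\in J}\alpha_k\,g_k\cdot\eta_T\le\Bigl(\sum_{k\in J}\alpha_k\|g_k\|_\infty\Bigr)\varepsilon_T.\tag{4}$$

Let $K$ be the largest of the $2|S|$ constants in parentheses on the right. □

**Proof of Proposition 2.** Apply part (ii) of the Lemma to $f=-\sum_{k\in J}g_k$. Set $\beta_k=1+\alpha_k>0$ for $k\in J$, and $\beta_k=0$ otherwise. Then

$$\sum_k\beta_kg_k\ge0\quad\text{on }S.\tag{5}$$

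For $\varphi:S_i\to\mathbb R$, put $L_i\varphi(x)=\sum_y\beta_{ixy}[\varphi(y)-\varphi(x)]$. There is a stationary distribution $p_i\in\Delta(S_i)$, meaning that $p_i\cdot L_i\varphi=0$ for all $\varphi$. Otherwise Farkas' lemma, applied to $f\equiv1$ and the functions $\pm L_i\mathbf 1_z$ for $z\in S_i$, would give a $\varphi$ with $L_i\varphi\ge1$ everywhere. This is impossible at a maximum of $\varphi$.

Let $p$ be the product of the $p_i$. Fix $i$, and let $h(x)$ be player $i$'s expected payoff from $x$ against $p_{-i}$. Average (5) with $a_i=x$ fixed and $a_{-i}$ drawn from $p_{-i}$. At a profile $a$, the terms of player $j$ sum to $L_j[u_j(\cdot,a_{-j})](a_j)$. For $j\ne i$, this has mean zero by stationarity. What remains is

$$L_ih(x)\ge0\qquad\text{for all }x\in S_i.\tag{6}$$

Stationarity, convexity of the exponential, and (6) now give

$$0=p_i\cdot L_ie^h=\sum_{x,y}p_i(x)\beta_{ixy}\bigl[e^{h(y)}-e^{h(x)}\bigr]\ge\sum_xp_i(x)\,e^{h(x)}L_ih(x)\ge0.$$

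Equality holds throughout, so strict convexity forces $h(y)=h(x)$ whenever $p_i(x)\beta_{ixy}>0$. Therefore

$$g_{ixy}\cdot p=p_i(x)\,[h(y)-h(x)]=0\qquad\text{for all }(i,x,y)\in J.$$

By part (i) of the Lemma, $p=\mu$. Thus $\mu$ is a product distribution. □

**Proof of Proposition 3.** On almost every path, all realized actions are best responses and the beliefs calibrate all rules in $M$. Fix such a path and a rule in $M$ with $m_T\to\infty$. If $m_T^{ix}$ is bounded, then so is $D_T^{ix}$. Otherwise $D_T^{ix}=o(m_T^{ix})$, and $m_T^{ix}\le m_T$. In both cases $D_T^{ix}/m_T\to0$, so $\varepsilon_T\to0$. Proposition 1 gives $\eta_T\to\mu$, and $\mu$ is a Nash equilibrium by Proposition 2. □

## References

Foster, D., Vohra, R., 1997. Calibrated learning and correlated equilibrium. Games Econ. Behav. 21, 40–55.

Haghtalab, N., Podimata, C., Yang, K., 2023. Calibrated Stackelberg games: Learning optimal commitments against calibrated agents. arXiv:2306.02704.

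Hart, S., Schmeidler, D., 1989. Existence of correlated equilibria. Math. Operations Res. 14, 18–25.

Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263–265.

Myerson, R.B., 1997. Dual reduction and elementary games. Games Econ. Behav. 21, 183–202.

Nash, J., 1951. Non-cooperative games. Ann. Math. 54, 286–295.

Nau, R.F., McCardle, K.F., 1990. Coherent behavior in noncooperative games. J. Econ. Theory 50, 424–444.

Sandroni, A., Smorodinsky, R., 2004. Belief-based equilibrium. Games Econ. Behav. 47, 157–171.

Schrijver, A., 1986. Theory of Linear and Integer Programming. Wiley.

Viossat, Y., 2010. Properties and applications of dual reduction. Econ. Theory 44, 53–68. Preprint: arXiv:0803.2091.
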